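# Default and Recovery in the Class of Extended Martingale Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In utility maximization on the positive half-line with a random endowment, the dual problem is usually solved among finitely additive measures. We show that it is solved by a countably additive measure, an extended martingale measure in the sense of Föllmer and Gundel, once the endowment is given the right recovery value at the default time. This value is the subhedging price just before default, corrected by a convex envelope if prices jump. The result holds for non-negative semimartingale prices with an equivalent local martingale measure, Inada utility functions, a convex weakly compact set of priors, and strictly feasible endowments bounded from below, provided the maximal utility is smaller than $u(\infty)$. For bounded endowments it gives the endpoints of the interval of marginal utility-based prices of every bounded claim. If in addition prices are continuous and there is a single prior, then one measure gives all these endpoints, and the maximal utility is continuously differentiable in the initial capital. The last assertion is known to fail for general semimartingales.

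*Key words:* extended martingale measures, random endowment, finitely additive measures, robust utility, marginal utility-based prices, convex duality.

*Mathematics Subject Classification (2020):* Primary: 91G10, 60G44; Secondary: 60G48, 91G20, 49N15

## 1 Introduction

Convex duality turns the choice of an optimal portfolio into the choice of a pricing measure. In an incomplete market the class $\mathcal P_e$ of equivalent martingale measures is often too small to contain the solution, because minimizing sequences lose mass. This paper determines what the lost mass pays for a contingent claim.

Consider an investor with a utility function $u$ on $(0,\infty)$, with convex conjugate $v$, who receives a random endowment $e$ at time $T$. For a single model $Q$ the dual problem is to minimize

$$E_Q\Big[v\Big(\lambda\frac{dP}{dQ}\Big)\Big]+\lambda E_P[e]\tag{1}$$

over $\lambda>0$ and $P\in\mathcal P_e$. For constant $e$, Kramkov and Schachermayer [18] solved it in a class of supermartingales. Föllmer and Gundel [8] represented these supermartingales as *extended martingale measures*. These are probability measures $\bar P$ on the predictable $\sigma$-field, under which the market defaults at a time $\zeta$.

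If $e$ is random, the second term in (1) depends on where the lost mass goes. For this reason Cvitanić, Schachermayer, and Wang [2] passed to finitely additive measures; see also Karatzas and Žitković [16], and Wittmüss [27] for robust preferences. Larsen, Soner, and Žitković [20] showed that singular parts occur already in the Black–Scholes model with a non-traded factor. Gu, Lin, and Yang [11] described the regular part in a Brownian filtration. Hugonnier and Kramkov [13] avoided finitely additive measures by adding a variable. Their dual domain is defined by the budget inequalities themselves, so the cost of the endowment under a given supermartingale remains implicit.

Extended martingale measures were proposed in [8] as an alternative to the measures of [2], but only for constant $e$. To treat a random endowment we must say what a claim $H$ is worth when default occurs before $T$. Let $L^H$ be its subhedging price process. If the asset prices are continuous, our answer is

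$$\bar H=H\,1_{\{\zeta>T\}}+L^H_{\zeta-}\,1_{\{\zeta\le T\}}.\tag{2}$$

In general $\bar P$ determines a jump of the asset prices at default. The recovery in (2) must then be corrected by the lower convex envelope of the possible jumps of $L^H$, evaluated at this jump. The construction is given in Section 2.

Section 3 contains the key result, Theorem 3.1: the functional $\bar P\mapsto E_{\bar P}[\bar H]$ is convex and lower semicontinuous under Fatou convergence. It identifies the polar of the set of affordable positions. It also describes all finitely additive martingale measures in terms of countably additive ones. For the two kinds of measures associated with a single supermartingale, see Perkowski and Ruf [23].

In Section 4 we prove that

$$\sup_{\xi}\inf_{Q\in\mathcal Q}E_Q\big[u(e+(\xi\cdot X)_T)\big]=\min_{\lambda>0,\ \bar P,\ Q\in\mathcal Q}\big\{v_\lambda(\bar P|\bar Q)+\lambda E_{\bar P}[\bar e]\big\},\tag{3}$$

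where $v_\lambda(\bar P|\bar Q)$ is the divergence of [8]. Here $X$ is a non-negative semimartingale with $\mathcal P_e\neq\emptyset$, $u$ satisfies the Inada conditions, $\mathcal Q$ is convex and weakly compact, and $e$ is bounded from below and strictly feasible. We assume that the left-hand side is smaller than $u(\infty)$. For bounded $e$, under the usual finiteness condition on the divergences, an optimal strategy exists, and default occurs only when the investor's total wealth is zero.

Two earlier ideas lie behind this picture. In stochastic programming, Rockafellar and Wets [24] linked singular multipliers to constraints induced by the future. Here the induced constraint is that trading losses never exceed $L^e$. Decreasing processes serve as multipliers for borrowing constraints in He and Pagès [12] and El Karoui and Jeanblanc-Picqué [5], and for incomplete markets in Mostovyi and Sîrbu [22]. For continuous prices our functional takes their form after an optional decomposition of $L^e$. With jumps the correction term cannot be omitted, as Example 5.4 shows.

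Section 5 settles two questions for bounded endowments. The first concerns marginal utility-based prices. Hugonnier, Kramkov, and Schachermayer [14] showed that they need not be unique. Larsen, Soner, and Žitković [21] identified them with the values of the finitely additive minimizers, and computed the endpoints of the price interval under an assumption of unique superreplicability. Theorem 5.1 gives the endpoints for all bounded claims without that assumption. The second question concerns differentiability of the maximal utility in the initial capital. It was asserted in [2] and withdrawn in [3] after a counterexample in [21], where it is proved under unique superreplicability. Theorem 5.3 shows that, for a single prior and continuous prices, it holds for every bounded strictly feasible endowment with finite maximal utility.

## 2 Recovery at Default

Let $(\Omega,\mathcal F,R)$ carry a right-continuous filtration $(\mathcal F_t)_{0\le t\le T}$, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. We write $E$ for $E_R$, $\|\cdot\|$ for the norm of $L^\infty$, $\langle\cdot,\cdot\rangle$ for the scalar product of $\mathbb R^d$, and $\xi\cdot X$ for a stochastic integral. Stochastic calculus is done in the completed filtration. For stopping times and predictable processes we take versions in the given one.

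**Assumption 2.1.** The price process $X$ is a $d$-dimensional non-negative semimartingale. The set $\mathcal P_e$ of measures $P\approx R$ under which $X$ is a local martingale is not empty. The filtration is the right-continuous modification of a standard system, as in [8], Assumption 4.2.

The last condition serves only to represent supermartingales as measures. Statements formulated in terms of supermartingales do not need it. We do not assume that $X$ is locally bounded.

A strategy $\xi$ is *admissible* if $\xi\cdot X$ is bounded from below by a constant. Then $\xi\cdot X$ is a supermartingale under each $P\in\mathcal P_e$. We use two results of Kramkov [17] and Föllmer and Kabanov [9].

**(S1)** A random variable $G$ bounded from below satisfies $G\le(\xi\cdot X)_T$ for some admissible $\xi$ if and only if $E_P[G]\le0$ for all $P\in\mathcal P_e$.

**(S2)** For $H\in L^\infty$ the subhedging price $L^H_t:=\operatorname{ess\,inf}_{P\in\mathcal P_e}E_P[H|\mathcal F_t]$ has a càdlàg version, and
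$$L^H=L^H_0+\xi^H\cdot X+C^H$$
for some strategy $\xi^H$ and some adapted increasing process $C^H$ with $C_0^H=0$. In particular $-\xi^H$ is admissible.

Let $\mathcal Z$ be the cone of càdlàg processes $Z\ge0$ such that $ZV$ is an $R$-supermartingale for every non-negative process $V=x+\xi\cdot X$. Put $\bar\Omega:=\Omega\times(0,\infty]$ and $\zeta(\omega,s):=s$. By Föllmer [7], each $Z\in\mathcal Z$ with $Z_0=1$ defines a probability measure $\bar P$ on the predictable $\sigma$-field of $\bar\Omega$ such that

$$\bar P[F\cap\{\sigma<\zeta\}]=E[Z_\sigma;F]\tag{4}$$

for stopping times $\sigma\le T$ and $F\in\mathcal F_\sigma$. Here $Z$ and the filtration are kept constant after $T$. These measures are exactly the extended martingale measures; see [8], Remark 4.3. The measure associated with any $Z\ne0$ is that of $Z/Z_0$.

Fix $Z\in\mathcal Z$ with Doob–Meyer decomposition $Z=N-A$, where $N$ is a local martingale and $A_0=0$. The measure $\alpha:=R\otimes dA$ on the predictable $\sigma$-field has mass at most $Z_0$.

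By the *drift* of a special semimartingale we mean its predictable part of finite variation. Relations between differentials of drifts refer to densities with respect to a common predictable increasing process. If $Y$ is a semimartingale and $ZY$ is special, let $\Lambda(Y)$ be the drift of $Z_-\cdot Y+[Z,Y]$. Integration by parts shows that

$$ZY\ \text{ has the drift }\ \Lambda(Y)-Y_-\cdot A.\tag{5}$$

The process $\Lambda(Y)$ is linear in $Y$ and additive in $Z$. It is defined for bounded $Y$, for $X$, and for $\xi\cdot X$ with $\xi$ admissible. If an integral with respect to a special semimartingale is special, then its drift is the integral of the drift; see Shiryaev and Cherny [26]. Hence $\Lambda(\xi\cdot Y)=\xi\cdot\Lambda(Y)$ whenever $\Lambda(Y)$ and $\Lambda(\xi\cdot Y)$ are defined. For bounded $\xi$ the second is defined as soon as the first is.

Write the Lebesgue decomposition of $\Lambda(X)$ with respect to $A$ as

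$$\Lambda(X)=-\delta\cdot A-\Gamma,\tag{6}$$

where $\delta$ is predictable and $d\Gamma$ is carried by a predictable $\alpha$-null set. By (5), $ZX+(X_-+\delta)\cdot A+\Gamma$ is a local martingale. So if $\Gamma=0$, then $\delta$ is the jump that $X$ must make at default in order to have no drift under $\bar P$. The next lemma shows that this jump obeys the same linear bounds as the actual jumps.

**Lemma 2.2.** *Let $\xi$ and $b\ge0$ be finite predictable processes with $\langle\xi,\Delta X\rangle\ge-b$. Then $\langle\xi,\delta\rangle\ge-b$ $\alpha$-a.e., and $\langle\xi,d\Gamma\rangle\ge0$. In particular $\delta\,dA$ and $d\Gamma$ vanish on any predictable set on which $X$ does not jump, and $\Gamma=0$ if $X$ is locally bounded.*

*Proof.* Put $\theta:=1_{\{|\xi|\le n\}}/(b+\varepsilon)$. The stochastic exponential $V$ of $(\theta\xi)\cdot X$ satisfies $V>0$ and $V_->0$. The drift of $ZV$ is decreasing, so (5) gives
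$$\langle\xi,d\Lambda(X)\rangle\le(b+\varepsilon)\,dA\quad\text{on }\{|\xi|\le n\}.$$
Let $n\to\infty$ and $\varepsilon\to0$, and separate the two parts of (6). For the last assertions, use the positive and negative coordinate vectors, multiplied in the first case by the indicator of the given set. $\square$

Now fix $H\in L^\infty$ and write $L:=L^H$. A *minorant* is a pair $(\xi,a)$ of finite predictable processes such that

$$a\ge0,\qquad\Delta L\ge\langle\xi,\Delta X\rangle-a.\tag{7}$$

Equivalently, the predictable affine function $\ell_t(x):=L_{t-}-a_t+\langle\xi_t,x-X_{t-}\rangle$ satisfies

$$\ell_t(X_{t-})\le L_{t-},\qquad\ell_t(X_t)\le L_t.\tag{8}$$

Examples are $(0,2\|H\|)$ and $(\xi^H,0)$.

Let $\nu_t(dx,dy)\,dK_t$ be the compensator of the jump measure of $(X,L)$, with $K$ predictable and increasing; see Jacod and Shiryaev [15], Section II.1. Define
$$s_t(h):=\inf\big\{c\ge0:\ \nu_t(\{\langle h,x\rangle-y>c\})=0\big\}\qquad(h\in\mathbb R^d).$$
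For $a\ge0$, condition (7) holds if and only if $s(\xi)\le a$ holds $R\otimes dK$-a.e.

After setting $\nu=0$ on a predictable $R\otimes dK$-null set, we may assume that each $\nu_t$ is carried by
$$\{x\ge-X_{t-},\ |y|\le2\|H\|,\ y\ge\langle\xi^H_t,x\rangle\}.$$
Then $s_t$ is convex, is finite on the negative orthant, and vanishes at $\xi^H_t$.

**Definition 2.3.** The *recovery process* of $H$ is $\rho^H:=L_-+\varphi(\delta)$, where
$$\varphi_t(x):=\sup_{h\in\mathbb R^d}\{\langle h,x\rangle-s_t(h)\}.$$

The domain of $s_t$ has non-empty interior, so the supremum may be restricted to $h\in\mathbb Q^d$. Thus $\rho^H$ is predictable. We have $\varphi_t(0)=0$, and $\varphi_t$ is the largest closed convex function which vanishes at $0$ and satisfies $\varphi_t(x)\le y$ for $\nu_t$-almost all $(x,y)$. It does not depend on $Z$.

**Lemma 2.4.**

*(i) Every minorant $(\xi,a)$ satisfies $\langle\xi,d\Gamma\rangle\le0$. Moreover, $\varphi(\delta)$ is the $\alpha$-essential supremum of $\langle\xi,\delta\rangle-a$ over all minorants.*

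*(ii) Up to $\alpha$-null sets, $\operatorname{ess\,inf}H\le\rho^H\le\operatorname{ess\,sup}H$. The map $H\mapsto\rho^H$ is superadditive, positively homogeneous and increasing, and $\rho^{H+c}=\rho^H+c$ for constants $c$.*

*Proof.* Let $(\xi,a)$ be a minorant. On $\{s(\xi)\le a\}$ we have $\varphi(\delta)\ge\langle\xi,\delta\rangle-a$ by definition. The complement is $R\otimes dK$-null, so $X$ does not jump there. By Lemma 2.2, $\delta=0$ $\alpha$-a.e. on it, and the inequality holds again.

Conversely, $\varphi(\delta)$ is the supremum over the countably many minorants which equal $(h,s(h))$ on $\{s(h)<\infty\}$ and $(0,s(0))$ elsewhere, with $h\in\mathbb Q^d$.

Next apply Lemma 2.2 to $-\xi$ and $b:=\operatorname{ess\,sup}H-L_-+a$. This gives $\langle\xi,d\Gamma\rangle\le0$ and $L_-+\langle\xi,\delta\rangle-a\le\operatorname{ess\,sup}H$. We have proved (i) and the upper bound in (ii).

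By (i), $\rho^H$ is the essential supremum of $\ell(X_-+\delta)$ over all $\ell$ as in (8). The constant function $\operatorname{ess\,inf}H$ gives the lower bound. The other properties are inherited from those of $H\mapsto L^H$. $\square$

Put $\sigma_k:=\inf\{t:Z_t>k\}\wedge T$. Then $\sigma_k=T$ for large $k$, $R$-almost surely, and $Z$ stopped at $\sigma_k$ has an integrable supremum. For $Z_0=1$ we split $\bar\Omega$ into three events.

- *Survival:* $\zeta>T$. Here $\bar P$ is given by the density $Z_T$ with respect to $R$.
- *Killing:* $\zeta\le\sigma_k$ for some $k$. Here $\bar P=\alpha$, because (4) gives $\bar P[\sigma<\zeta\le\tau]=E[A_\tau-A_\sigma]$ for stopping times $\sigma\le\tau\le\sigma_k$.
- *Explosion:* $\sigma_k<\zeta\le T$ for all $k$. Here $\sigma_k\uparrow\zeta$ $\bar P$-a.s., by (4) applied to $\lim_k\sigma_k$ and the $R$-null set $\{\sigma_k<T\text{ for all }k\}$.

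**Definition 2.5.** The *extension* of $H$ under $\bar P$ is
$$\bar H:=\begin{cases}H&\text{on survival,}\\ \rho^H_\zeta&\text{on killing,}\\ \lim_kL^H_{\sigma_k}&\text{on explosion.}\end{cases}$$

If $X$ is continuous, then $\delta=0$ and this is (2), with the left limit at an explosion taken along $(\sigma_k)$.

The following process will be used throughout:
$$\kappa:=\Lambda(L)+\varphi(\delta)\cdot A.$$
By (6) and Lemma 2.4(i), every minorant satisfies

$$d\kappa\ \ge\ d\Lambda(L)-\langle\xi,d\Lambda(X)\rangle-a\,dA.\tag{9}$$

**Proposition 2.6.** *The process $\kappa$ is increasing and integrable, and*

$$p(Z,H):=Z_0L_0+E[\kappa_T]=\lim_kE[Z_{\sigma_k}L_{\sigma_k}]+E[(\rho^H\cdot A)_T].\tag{10}$$

*If $Z_0=1$, the limit in Definition 2.5 exists $\bar P$-a.s., and $p(Z,H)=E_{\bar P}[\bar H]$.*

*Proof.* For the minorant $(\xi^H,0)$, inequality (9) reads $d\kappa\ge d\Lambda(C^H)$. The process $\Lambda(C^H)$ is the compensator of $\int Z\,dC^H$, so $\kappa$ is increasing.

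By (5), $ZL+\rho^H\cdot A$ has the drift $\kappa$. Stopped at $\sigma_k$, this process has an integrable supremum. It is therefore a submartingale, and
$$Z_0L_0+E[\kappa_{\sigma_k}]=E[Z_{\sigma_k}L_{\sigma_k}+(\rho^H\cdot A)_{\sigma_k}]\le\|H\|Z_0.$$
Letting $k\to\infty$ gives (10).

Let $Z_0=1$. Define $\bar H_k$ as $L_{\sigma_k}$ on $\{\sigma_k<\zeta\}$ and as $\rho^H_\zeta$ on $\{\zeta\le\sigma_k\}$. Let $\mathcal G_k$ be generated by the predictable subsets of $\{\zeta\le\sigma_k\}$ and the sets $F\cap\{\sigma_k<\zeta\}$ with $F\in\mathcal F_{\sigma_k}$. These $\sigma$-fields increase with $k$.

On sets of the first kind, $\bar H_{k+1}=\bar H_k$. The $\bar P$-integral of $\bar H_{k+1}-\bar H_k$ over $F\cap\{\sigma_k<\zeta\}$ is the $R$-integral over $F$ of the increment of $ZL+\rho^H\cdot A$ between $\sigma_k$ and $\sigma_{k+1}$. It is therefore non-negative. So $(\bar H_k)$ is a bounded $\bar P$-submartingale. Its limit is $\bar H$, and its expectations converge to (10). $\square$

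We call $p(Z,H)$ the *extended price* of $H$. It is positively homogeneous in $Z$, and it equals $E_P[H]$ if $Z$ is the density process of $P\in\mathcal P_e$. By Lemma 2.4, both $\bar H$ and $p(Z,H)$ are concave and increasing in $H$. Adding a constant $c$ to $H$ adds $c$ to $\bar H$ and $cZ_0$ to $p(Z,H)$. In particular $p(Z,\cdot)$ is Lipschitz continuous.

**Proposition 2.7.** *Let $\xi$ be admissible with $H+(\xi\cdot X)_T\ge0$, and put $W:=L+\xi\cdot X$. Then $W\ge0$, the wealth at killing $r:=W_-+\langle\xi,\delta\rangle+\varphi(\delta)$ is $\alpha$-a.e. non-negative, and*

$$E[Z_TW_T]\le p(Z,H).\tag{11}$$

*If equality holds and $Z_0=1$, then $ZW-\kappa$ is a martingale and the wealth vanishes at default in the following sense: $r_\zeta=0$ $\bar P$-a.s. on killing, and $W_{\sigma_k}\to0$ in $\bar P$-probability on explosion.*

*Proof.* For $P\in\mathcal P_e$ the supermartingale property gives $E_P[H|\mathcal F_t]+(\xi\cdot X)_t\ge0$. Hence $W\ge0$, and $(-\xi,W_-)$ is a minorant. By Lemma 2.4(i), $r\ge0$ and $\xi\cdot\Gamma$ is increasing.

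By (5) and (6),
$$M:=ZW+r\cdot A+\xi\cdot\Gamma-\kappa$$
is a local martingale. Since $M\ge-\kappa_T$, it is a supermartingale, and (11) follows.

Equality forces $r\cdot A=\xi\cdot\Gamma=0$ and makes $M$ a martingale. Then $ZW$ is of class (D), so
$$E_{\bar P}[W_{\sigma_k};\,\sigma_k<\zeta\le T]\le E[Z_{\sigma_k}W_{\sigma_k};\,\sigma_k<T]\to0.\qquad\square$$

## 3 Lower Semicontinuity of the Extended Price

Let $\mathbb T$ consist of $T$ and the rationals in $[0,T)$. We say that non-negative processes $Y^n$ are *Fatou convergent* to $Y$ if, almost surely, the finite limits $Y^\circ_q:=\lim_nY^n_q$ exist for $q\in\mathbb T$, and
$$Y_T=Y^\circ_T,\qquad Y_t=\lim_{q\downarrow t,\ q>t}Y^\circ_q\quad(t<T).$$

Suppose that $Z^n\in\mathcal Z$ have bounded initial values. If they converge a.s. at each $q\in\mathbb T$, then they are Fatou convergent to some $Z\in\mathcal Z$ with $Z_0\le\lim_nZ^n_0$. This follows from Fatou's lemma and the regularization of supermartingales. Such convergence can always be achieved by passing to forward convex combinations, that is, to elements of $\operatorname{conv}(Z^n,Z^{n+1},\dots)$; see Föllmer and Kramkov [10], Lemma 5.2.

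**Theorem 3.1.** *For every $H\in L^\infty$, the functional $Z\mapsto p(Z,H)-Z_0L^H_0$ on $\mathcal Z$ is sublinear and lower semicontinuous under Fatou convergence. If $L^H_0\ge0$, the same is true of $p(\cdot,H)$.*

One cannot pass to the limit in the separate terms of (10). A sequence of martingales may have a limit with $A\neq0$, and $\varphi$ is only measurable in time. We proceed in three steps. First we show that the expected positive variation of a drift is lower semicontinuous. Then we approximate $\kappa$ by expressions which are linear in $Z$. Finally we compare these expressions with drifts of non-negative processes.

**Lemma 3.2.** *For a special semimartingale $Y\ge0$ with drift $B$, let $J(Y):=E[B^+_T]$, where $B^+$ is the positive variation of $B$. Then*

$$J(Y)=\sup\ \sum_iE\big[Y_{t_{i+1}}\wedge k-Y_{t_i}\wedge k;\ F_i\big],\tag{12}$$

*where the supremum is taken over $k>0$, times $0\le t_0<\dots<t_m\le T$, and events $F_i\in\mathcal F_{t_i}$. If such processes $Y^n$ are Fatou convergent to $Y$, then $J(Y)\le\liminf_nJ(Y^n)$.*

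*Proof.* Call the supremum $c$. Suppose that $J(Y)<\infty$. Then $Y-B^+$ is a local supermartingale with an integrable lower bound, hence a supermartingale. Jensen's inequality gives
$$E[Y_t\wedge k|\mathcal F_s]\le Y_s\wedge k+E[B^+_t-B^+_s|\mathcal F_s].$$
Thus $c\le J(Y)$.

Conversely, suppose that $c<\infty$. Then $Y\wedge k$ is a bounded quasimartingale. By Rao's theorem (Dellacherie and Meyer [4]) it is the sum of a martingale and a predictable process $B^k$ of integrable variation. The signed measure $R\otimes dB^k$ is at most $c$ on elementary predictable sets, hence on all predictable sets.

Choose stopping times $\tau_j$, increasing and eventually equal to $T$, such that $Y\le j$ before $\tau_j$ and $Y_{\tau_j}$ is integrable. For $k\ge j\vee Y_0$, the processes $Y$ and $Y\wedge k$ stopped at $\tau_j$ differ by $(Y_{\tau_j}-k)^+1_{[\tau_j,T]}$. Thus
$$E[(1_D\cdot B)_{\tau_j}]\le c+E[(Y_{\tau_j}-k)^+]$$
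for every predictable set $D$. Take $D$ with $1_D\cdot B=B^+$, and let first $k$ and then $j$ tend to infinity. This proves (12).

For times in $\mathbb T$, bounded convergence shows that the sums in (12) formed with $Y^\circ$ are at most $\liminf_nJ(Y^n)$. Approximating each $t_i<T$ from the right gives the same bound for $Y$. $\square$

Fix $H$ and put $G^h:=L-\langle h,X\rangle$ for $h\in\mathbb R^d$.

**Lemma 3.3.** *Let $Z\in\mathcal Z$ and $\varepsilon>0$. There is a countable partition of $\Omega\times(0,T]$ into predictable sets $D$, each with a vector $h$ and a constant $c\ge0$, such that:*

*(i) $d\kappa\le d\Lambda(G^h)-(c-\varepsilon)\,dA$ on $D$.*

*(ii) For every $Z'\in\mathcal Z$, the corresponding processes satisfy $d\kappa'\ge d\Lambda'(G^h)-c\,dA'$ on $D$.*

*(iii) The process $Y:=c+\varepsilon+1_D\cdot G^h$ is non-negative, and $c\le Y_-\le c+2\varepsilon$ on $D$.*

*Proof.* Since $\varphi(\delta)$ is $\alpha$-a.e. finite, $\alpha$-almost every point lies in one of the sets
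$$\{s(h)\le c,\ \langle h,\delta\rangle-c\ge\varphi(\delta)-\varepsilon\},\qquad h\in\mathbb Q^d,\ c\in\mathbb Q_+.$$
Remove from these sets a predictable $\alpha$-null set which carries $d\Gamma$, and make them disjoint. On each of them (6) gives $d\Lambda(G^h)=d\Lambda(L)+\langle h,\delta\rangle\,dA$, so (i) holds. The remaining set is $\alpha$-null. There we take $h=0$ and $c=2\|H\|$, and (i) holds with equality.

On each set $D$ obtained so far we have $\Delta G^h\ge-c$. So the pair which equals $(h,c)$ on $D$ and $(0,2\|H\|)$ elsewhere is a minorant, and (9) for $Z'$ gives (ii).

Properties (i) and (ii) pass to predictable subsets. To obtain (iii), put $G:=1_D\cdot G^h$, $T_0:=0$, and
$$T_{i+1}:=\inf\{t>T_i:|G_t-G_{T_i}|\ge\varepsilon\}\wedge T.$$
Almost surely $T_i=T$ for large $i$. Replace $D$ by the sets $D\cap(T_i,T_{i+1}]$. On $(T_i,T_{i+1}]$ the corresponding process $Y$ satisfies $c\le Y_-\le c+2\varepsilon$ and $\Delta Y\ge-c$. It is constant before and after this interval. Hence $Y\ge0$. $\square$

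*Proof of Theorem 3.1.* The functional in question is $E[\kappa_T]$. If $Z=Z'+Z''$, then (i), (ii) and the additivity of $\Lambda$ and $A$ give
$$d\kappa\le d\kappa'+d\kappa''+\varepsilon\,dA.$$
Letting $\varepsilon\to0$ proves subadditivity.

Now let $Z^n$ be Fatou convergent to $Z$. Take a set $D$ of the partition for $Z$, and its process $Y$. By (5), the drift $B^n$ of $Z^nY$ satisfies
$$dB^n=1_D\,d\Lambda^n(G^h)-Y_-\,dA^n\le1_D\,d\kappa^n,$$
where we used (ii) and (iii). Since $\kappa^n$ is increasing, $J(Z^nY)\le E[(1_D\cdot\kappa^n)_T]$.

By (i) and (iii), the drift $B$ of $ZY$ satisfies $dB\ge d\kappa-3\varepsilon\,dA$ on $D$. Since $Y$ is right-continuous, $Z^nY$ is Fatou convergent to $ZY$. Lemma 3.2 yields
$$E[(1_D\cdot\kappa)_T]-3\varepsilon\,\alpha(D)\le J(ZY)\le\liminf_nE[(1_D\cdot\kappa^n)_T].$$
Summing over the partition and using Fatou's lemma for series, we obtain
$$E[\kappa_T]-3\varepsilon Z_0\le\liminf_nE[\kappa^n_T].$$
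Let $\varepsilon\to0$. The last assertion follows from $Z_0\le\lim_nZ^n_0$. $\square$

For a random variable $e$ bounded from below, the set of affordable positions is
$$\mathcal C(e):=\{g\ge0:\ g\le e+(\xi\cdot X)_T\text{ for some admissible }\xi\}.$$

**Corollary 3.4.** *Let $e\in L^\infty$ with $L^e_0>0$. A random variable $\gamma\ge0$ satisfies $E[\gamma g]\le1$ for all $g\in\mathcal C(e)$ if and only if $\gamma\le Z_T$ for some $Z\in\mathcal Z$ with $p(Z,e)\le1$.*

*Proof.* Let $\mathcal D$ be the set of all $\gamma\ge0$ with the second property. It is solid. Since $p(Z,e)\le1$ implies $Z_0\le1/L^e_0$, Theorem 3.1 shows that $\mathcal D$ is convex and closed in probability.

By (11), $\mathcal C(e)$ is contained in the polar $\mathcal D^\circ:=\{g\ge0:E[\gamma g]\le1\text{ for all }\gamma\in\mathcal D\}$. Conversely, $\mathcal D$ contains $(dP/dR)/E_P[e]$ for each $P\in\mathcal P_e$. So any $g\in\mathcal D^\circ$ satisfies $E_P[g-e]\le0$ for all $P\in\mathcal P_e$, and $g\in\mathcal C(e)$ by (S1). Thus $\mathcal D^\circ=\mathcal C(e)$.

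By Brannath and Schachermayer [1], a closed convex solid subset of $L^0_+$ equals its bipolar. Hence $\mathcal D=\mathcal C(e)^\circ$. $\square$

The dual domain of [2] is the weak\* closure $\mathcal M$ of $\mathcal P_e$ in $(L^\infty)^*$. By the Hahn–Banach theorem, it consists of the linear functionals $\mu$ with $\mu(H)\ge L^H_0$ for all $H\in L^\infty$.

**Corollary 3.5.** *A linear functional $\mu$ on $L^\infty$ belongs to $\mathcal M$ if and only if there is $Z\in\mathcal Z$ with $Z_0\le1$ and*

$$\mu(H)\ge p(Z,H)+(1-Z_0)L^H_0\quad\text{for all }H\in L^\infty.\tag{13}$$

*One can choose $Z$ such that $Z_T$ is the density of the regular part of $\mu$.*

*Proof.* The right-hand side of (13) is at least $L_0^H$, so the condition is sufficient.

Let $\mu\in\mathcal M$. As in [16], let $Y_q$ be the density of the regular part of the restriction of $\mu$ to $\mathcal F_q$, for $q\in\mathbb T$. The singular part of this restriction vanishes on events $F\in\mathcal F_q$ of probability arbitrarily close to one. If a net $P_i\in\mathcal P_e$ with density processes $Z^i$ converges to $\mu$, then $Z^i_q1_F\to Y_q1_F$ weakly in $L^1$ for each such $F$.

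Fix $H$. Apply Mazur's theorem to finitely many pairs $(q,F)$ at a time, together with the real coordinate $E_{P_i}[H]$, and pass to a subsequence. This gives $P_n\in\mathcal P_e$ with $E_{P_n}[H]\to\mu(H)$ and $Z^n_q\to Y_q$ a.s. for all $q\in\mathbb T$. The Fatou limit $Z$ does not depend on $H$, and Theorem 3.1 gives
$$p(Z,H)-Z_0L^H_0\le\mu(H)-L^H_0.\qquad\square$$

The term $(1-Z_0)L^H_0$ accounts for default at time zero. The right-hand side of (13) is superlinear in $H$, so it is the minimum of the functionals $\mu\in\mathcal M$ which dominate it. Thus an extended martingale measure represents a whole set of finitely additive ones, and $E_{\bar P}[\bar H]$ is the lowest price which they assign to $H$.

## 4 Robust Utility Maximization with Random Endowment

**Assumption 4.1.**

(a) The function $u:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable, with $u'(0+)=\infty$ and $u'(\infty)=0$.

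(b) The set $\mathcal Q$ of probability measures $Q\ll R$ is non-empty and convex, and the densities $\psi_Q:=dQ/dR$ form a weakly compact subset of $L^1(R)$.

(c) The endowment $e$ is bounded from below and *strictly feasible*, that is, $\mathcal C(e)$ contains a positive constant.

The initial capital is included in $e$. For bounded $e$, strict feasibility means $L^e_0>0$. In general it implies $L^{e\wedge n}_0>0$ for large $n$. If $e$ is unbounded, we define $\bar e$ and $p(Z,e)$ as the increasing limits of $\overline{e\wedge n}$ and $p(Z,e\wedge n)$.

Put $u(0):=u(0+)$ and $I:=(u')^{-1}$. The maximal robust utility is
$$w(e):=\sup_{g\in\mathcal C(e)}U(g),\qquad U(g):=\inf_{Q\in\mathcal Q}E_Q[u(g)],$$
where an expectation is $-\infty$ if its negative part is infinite. For $x,y\ge0$ define
$$v(x,y):=\sup_{c>0}\{yu(c)-xc\},\qquad v(Z|Q):=E[v(Z_T,\psi_Q)].$$
The function $v(\cdot,\cdot)$ is convex, lower semicontinuous, and decreasing in $x$. If $Z_0=\lambda>0$, then $v(Z|Q)$ is the divergence $v_\lambda(\bar P|\bar Q)$ of [8], and $p(Z,e)=\lambda E_{\bar P}[\bar e]$.

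**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold.*

*(i) If $w(e)<\infty$, then*

$$w(e)=\min_{Z\in\mathcal Z,\ Q\in\mathcal Q}\{v(Z|Q)+p(Z,e)\}.\tag{14}$$

*If $w(e)<u(\infty)$, then every minimizer has $Z_0>0$, so that (3) holds. This is the case whenever $e$ is bounded and $w(e)<\infty$.*

*(ii) Suppose that $e$ is bounded and that*

$$\text{for all }Q\in\mathcal Q,\ \lambda>0\text{ there is }P\in\mathcal P_e\text{ with }E[v(\lambda\,dP/dR,\psi_Q)]<\infty.\tag{15}$$

*Then $w(e)<\infty$, and there is an optimal admissible strategy $\xi$. Put $W:=L^e+\xi\cdot X$. For every minimizer $(Z,Q)$,*
$$e+(\xi\cdot X)_T=I(Z_T/\psi_Q)\quad Q\text{-a.s.},\qquad E[Z_TW_T]=p(Z,e).$$
*In particular the wealth $W$ vanishes at default in the sense of Proposition 2.7.*

Condition (15) is the finiteness condition of Kramkov and Schachermayer [19], imposed on each prior. It holds if $u$ is bounded from above. Given Section 3, the proof follows the pattern of Schied and Wu [25] and [8], Theorem 4.5.

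We start with a compactness lemma. It will be combined with the estimate

$$v(Z|Q)+p(Z,H)\ge u(c)+Z_0(L^H_0-c)\qquad(c>0),\tag{16}$$

which follows from $E[Z_T]\le Z_0$ and $p(Z,H)\ge Z_0L_0^H$.

**Lemma 4.3.** *Let $(Z^n,Q_n)\in\mathcal Z\times\mathcal Q$ with $\sup_nZ^n_0<\infty$. There is a pair $(Z,Q)\in\mathcal Z\times\mathcal Q$ such that*
$$v(Z|Q)+p(Z,H)\le\limsup_n\{v(Z^n|Q_n)+p(Z^n,H)\}$$
*for all $u$ as in Assumption 4.1 and all $H\in L^\infty$ with $L^H_0\ge0$.*

*Proof.* Passing to forward convex combinations does not increase the right-hand side. By weak compactness and Mazur's theorem, we may therefore assume that $\psi_{Q_n}\to\psi_Q$ a.s. for some $Q\in\mathcal Q$, and that $Z^n$ is Fatou convergent to some $Z\in\mathcal Z$.

Fatou's lemma, applied to $v(Z^n_T,\psi_{Q_n})+cZ^n_T-u(c)\psi_{Q_n}\ge0$, gives
$$v(Z|Q)\le\liminf_nv(Z^n|Q_n)+c\sup_nZ^n_0.$$
Let $c\to0$ and apply Theorem 3.1. $\square$

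*Proof of Theorem 4.2.*

*Step 1: Weak duality.* Let $0\le g\le e+(\xi\cdot X)_T$ with $\xi$ admissible. For large $n$ we have $e\wedge n+(\xi\cdot X)_T\ge0$. So (11) and monotone convergence give $E[Z_Tg]\le p(Z,e)$. Therefore

$$U(g)\le E_Q[u(g)]\le v(Z|Q)+E[Z_Tg]\le v(Z|Q)+p(Z,e).\tag{17}$$

*Step 2: A saddle point.* Assume the hypotheses of (ii). Then $w(e)<\infty$ by (17). By (S1), $\mathcal C(e)$ is convex, closed in probability, and bounded in $L^1(P)$ for $P\in\mathcal P_e$. With $P$ as in (15), every $g\in\mathcal C(e)$ and every event $F$ satisfy
$$E_Q[u^+(g);F]\le E[v^+(\lambda\,dP/dR,\psi_Q);F]+\lambda\|e\|.$$
Since $\lambda$ is arbitrary, $u^+(\mathcal C(e))$ is uniformly integrable under each $Q$. Thus $U$ is concave and upper semicontinuous on $\mathcal C(e)$. Forward convex combinations of a maximizing sequence converge a.s. to a maximizer $g_0$, and we may take $g_0=e+(\xi\cdot X)_T$ with $\xi$ admissible.

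Let $\mathcal C_+$ be the set of those $g\in\mathcal C(e)$ which are bounded away from zero. It contains the constant $c_0:=L^e_0$. On $\mathcal C_+\times\mathcal Q$ the function $E_Q[u(g)]$ is finite, concave in $g$, and affine and weakly lower semicontinuous in $Q$. Since $\mathcal Q$ is compact, the minimax theorem of Fan [6] gives $Q_0\in\mathcal Q$ with

$$\sup_{g\in\mathcal C_+}E_{Q_0}[u(g)]=\sup_{g\in\mathcal C_+}U(g)\le w(e)\le E_{Q_0}[u(g_0)].\tag{18}$$

For $g\in\mathcal C_+$ and $0<\varepsilon\le1$, the position $g_\varepsilon:=g_0+\varepsilon(g-g_0)$ lies in $\mathcal C_+$. Using concavity and letting $\varepsilon\to0$, we see that equality holds throughout (18).

*Step 3: The dual minimizer.* As $\varepsilon\downarrow0$, the quotients $(u(g_\varepsilon)-u(g_0))/\varepsilon$ increase to $u'(g_0)(g-g_0)$. They are $Q_0$-integrable with non-positive expectation, and so is their limit. The choice $g=c_0$ shows that $g_0>0$ $Q_0$-a.s. and that $u'(g_0)(1+g_0)\in L^1(Q_0)$.

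Put $\gamma:=\psi_{Q_0}u'(g_0)$, with $\gamma=0$ where $\psi_{Q_0}=0$. Then
$$E[\gamma g]\le E[\gamma g_0]\in(0,\infty)$$
for $g\in\mathcal C_+$. The inequality extends to $g\in\mathcal C(e)$ by considering $(1-\varepsilon)g+\varepsilon c_0$. Corollary 3.4 provides $Z\in\mathcal Z$ with $Z_T\ge\gamma$ and $p(Z,e)\le E[\gamma g_0]$. Hence
$$v(Z|Q_0)+p(Z,e)\le E[v(\gamma,\psi_{Q_0})+\gamma g_0]=E_{Q_0}[u(g_0)]=w(e).$$
This proves (14) under the hypotheses of (ii). For $g_0$ and any minimizer, all inequalities in (17) are equalities. This gives the remaining assertions of (ii).

*Step 4: The general case.* Define $u_n$ by $u_n=u$ on $(0,n]$ and $u_n'(x)=(n/x)^2u'(x)$ for $x>n$. These functions satisfy Assumption 4.1(a), are bounded from above, and increase to $u$. Let $v^{(n)}$ be defined from $u_n$ as $v$ is from $u$. Then $v^{(n)}\uparrow v$.

For large $n$, Steps 2 and 3 give a minimizer $(Z^n,Q_n)$ for $u_n$ and $e\wedge n$. For large $m$ and all $n\ge m$, monotonicity yields
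$$v^{(m)}(Z^n|Q_n)+p(Z^n,e\wedge m)\le w(e).$$
By (16) the values $Z^n_0$ are bounded. Lemma 4.3 gives one pair $(Z,Q)$ which satisfies the same inequality for all large $m$. Monotone convergence and (17) prove (14).

Finally, $Z=0$ gives the value $u(\infty)$ in (14), so it is not a minimizer if $w(e)<u(\infty)$. If $e$ is bounded, then $\mathcal C(e)$ is bounded in probability, and so a finite $w(e)$ is smaller than $u(\infty)$. $\square$

**Remark 4.4.** If $X$ is continuous, then $\Lambda(X)=0$ and $\kappa=\Lambda(C^H)$. Hence

$$p(Z,H)=Z_0L^H_0+E\Big[\int_0^TZ_t\,dC^H_t\Big].\tag{19}$$

In the introductory example of [20], $L^e$ is constant before $T$, so $C^e$ consists of one jump at $T$. Minimizing over the amount of killing at time $T$ then produces the facelifted dual objective found there.

## 5 Marginal Utility-Based Prices

In this section Assumptions 2.1 and 4.1 hold, $e$ is bounded, and $w(e)<\infty$. We regard $w$ as a concave function on $L^\infty$, with $\sup\emptyset=-\infty$. By (14) and (17) it never takes the value $+\infty$, and it is finite at every strictly feasible endowment.

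As in [14] and [21], a number $\pi$ is a *marginal utility-based price* of $H\in L^\infty$ if
$$w(e+q(H-\pi))\le w(e)\quad\text{for all }q\in\mathbb R.$$

Let $\mathcal Z^*$ be the set of all $Z$ which occur in a minimizer of (14), and let $\bar{\mathcal P}^*$ be the set of associated extended martingale measures. Under each such measure define
$$\bar H^{e}:=\lim_{n\to\infty}n\big(\overline{e+H/n}-\bar e\big).$$
By concavity the sequence is increasing, and it is bounded by $\|H\|$. On survival $\bar H^e=H$. At default it is the marginal contribution of $H$ to the recovery of the endowment.

**Theorem 5.1.** *For every $H\in L^\infty$,*

$$\partial_Hw(e):=\lim_{\varepsilon\downarrow0}\frac{w(e+\varepsilon H)-w(e)}{\varepsilon}=\min_{Z\in\mathcal Z^*}Z_0\,E_{\bar P}[\bar H^e].\tag{20}$$

*The marginal utility-based prices of $H$ form the interval*

$$\Big[\ \min_{\bar P\in\bar{\mathcal P}^*}E_{\bar P}\big[\bar H^e\big],\ \ -\min_{\bar P\in\bar{\mathcal P}^*}E_{\bar P}\big[\overline{(-H)}^{\,e}\big]\ \Big].\tag{21}$$

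*Proof.* By Proposition 2.6, $Z_0E_{\bar P}[\bar H^e]$ is the right derivative of $\varepsilon\mapsto p(Z,e+\varepsilon H)$ at zero. For $Z\in\mathcal Z^*$, (17) gives
$$w(e+\varepsilon H)-w(e)\le p(Z,e+\varepsilon H)-p(Z,e).$$
So $\beta:=\partial_Hw(e)$ is finite and at most $Z_0E_{\bar P}[\bar H^e]$.

For large $n$ let $(Z^n,Q_n)$ be a minimizer for $e+H/n$. The values $Z^n_0$ are bounded by (16). The concave function
$$\Phi_n(\varepsilon):=v(Z^n|Q_n)+p(Z^n,e+\varepsilon H)$$
satisfies $\Phi_n(0)\ge w(e)$ and $\Phi_n(1/n)=w(e+H/n)\le w(e)+\beta/n$. Hence $\Phi_n(\varepsilon)\le w(e)+\varepsilon\beta$ for $\varepsilon\ge1/n$. Lemma 4.3 gives a pair $(Z,Q)$ such that
$$v(Z|Q)+p(Z,e+\varepsilon H)\le w(e)+\varepsilon\beta$$
for all small $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $(Z,Q)$ is a minimizer for $e$. The same inequality then reads $p(Z,e+\varepsilon H)-p(Z,e)\le\varepsilon\beta$. This proves (20).

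By concavity, $\pi$ is a marginal price if and only if $\partial_{H-\pi}w(e)\le0$ and $\partial_{\pi-H}w(e)\le0$. By (20), and since $Z_0>0$ on $\mathcal Z^*$, the first condition says that $E_{\bar P}[\bar H^e]\le\pi$ for some $\bar P\in\bar{\mathcal P}^*$. The set of such $\pi$ is closed, because $\pi\mapsto\partial_{H-\pi}w(e)$ is finite and concave. So the first minimum in (21) is attained. The second condition is symmetric. $\square$

For a constant endowment we obtain a necessary and sufficient condition for a given bounded claim to have a unique price.

**Corollary 5.2.** *Let $e$ be a positive constant, let $\mathcal Q=\{R\}$, and assume (15). Then $\bar{\mathcal P}^*$ consists of one measure $\bar P$, and the marginal prices of $H\in L^\infty$ form the interval*
$$\big[E_{\bar P}[\bar H],\ -E_{\bar P}[\overline{(-H)}]\big].$$
*The price is unique if and only if $\bar H+\overline{(-H)}=0$ $\bar P$-a.s. If $X$ is continuous, the length of the interval is*
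$$E_{\bar P}\big[(-L^{-H}-L^H)_{\zeta-};\ \zeta\le T\big],$$
*the expected gap between the superhedging and the subhedging price at default.*

*Proof.* For constant $e$ we have $\bar H^e=\bar H$, and the process $\kappa$ belonging to $e$ vanishes. By Theorem 4.2(ii) and Proposition 2.7, each $Z\in\mathcal Z^*$ makes $ZW$ a martingale with terminal value $u'(W_T)W_T>0$. This determines $Z$. The assertions now follow from (21), the inequality $\bar H+\overline{(-H)}\le0$, and (2). $\square$

We return to a general bounded endowment.

**Theorem 5.3.** *Suppose that $X$ is continuous and that $\mathcal Q$ consists of one measure $Q$.*

*(i) All $Z\in\mathcal Z^*$ have the same initial value $\lambda$. The function $x\mapsto w(e+x)$ is continuously differentiable on $(-L^e_0,\infty)$, with derivative $\lambda$ at $x=0$.*

*(ii) The set $\mathcal Z^*$ has a smallest element. The associated measure attains both minima in (21), for every $H\in L^\infty$.*

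*Proof.* Let $Z,Z'\in\mathcal Z^*$. Since $p(\cdot,e)$ is convex and $v(\cdot,y)$ is strictly convex for $y>0$, we have $Z_T=Z'_T$ $Q$-a.s. Hence $v(Z|Q)=v(Z'|Q)$ and $p(Z,e)=p(Z',e)$.

The minimum of two supermartingales is a supermartingale, so $Z\wedge Z'\in\mathcal Z$. It has the same divergence from $Q$ as $Z$ and $Z'$. By (19),
$$p(Z\wedge Z',e)\le p(Z,e)-(Z_0-Z'_0)^+L^e_0.$$
Since $Z$ is optimal and $L^e_0>0$, it follows that $Z\wedge Z'\in\mathcal Z^*$ and $Z_0\le Z'_0$. By symmetry $Z_0=Z'_0$.

Now (20) with $H=\pm1$ shows that $x\mapsto w(e+x)$ is differentiable at $0$, with derivative $\lambda$. The same argument applies to $e+x$ for each $x>-L^e_0$. A differentiable concave function is continuously differentiable, so (i) is proved.

Since $\mathcal Z^*$ is stable under minima, there is a decreasing sequence $Z^n\in\mathcal Z^*$ along which $E[Z^n_T+\int_0^TZ^n_t\,dt]$ tends to its infimum over $\mathcal Z^*$. Its Fatou limit $Z$ satisfies $Z\le Z^n$ and $Z_T=Z^n_T$ $Q$-a.s. So $Z\in\mathcal Z^*$ by (19), and $Z$ attains the infimum. For $Z'\in\mathcal Z^*$ this forces $Z\wedge Z'=Z$, by right-continuity. Thus $Z$ is the smallest element.

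By (19), $p(Z,e+\varepsilon H)\le p(Z',e+\varepsilon H)$ for all $\varepsilon$, with equality at $\varepsilon=0$. Taking right derivatives and dividing by $\lambda$ completes the proof. $\square$

Our last example shows that the correction term $\varphi(\delta)$ cannot be omitted. It also shows how this term produces the failure of differentiability discovered in [21].

**Example 5.4.** Consider one period with $X_0=3$. Let $\Delta X$ take the values $-2,-1,1$ with probabilities $\frac1{20},\frac1{20},\frac9{10}$, and let $\eta$ be independent of $\Delta X$ and uniform on $(0,1)$. Take $\mathcal Q=\{R\}$, $u(x)=2\sqrt x$, and
$$e=1+\eta+1_{\{\Delta X=-2\}}.$$
Then $L^e_0=1$ and $\varphi(x)=(-x-1)^+$ for $x\in[-2,1]$.

The feasible holdings are $\xi\in[-1,1]$. At $\xi=1$ the derivative of the expected utility is
$$m:=E[u'(e+\Delta X)\Delta X]=\tfrac95(\sqrt3-\sqrt2)-\tfrac3{10}>0.$$
So $\xi=1$ is optimal, and every dual minimizer has $Z_T=u'(e+\Delta X)$.

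The elements of $\mathcal Z$ with this terminal value are parametrized by $\delta\in[-2,0)$. By (6) and (10) they satisfy
$$Z_0=E[Z_T]+\frac m{|\delta|},\qquad p(Z,e)=E[Z_Te]+\frac m{|\delta|}\max(1,|\delta|).$$
The minimizers are those with $\delta\in[-2,-1]$. By (20), the right and left derivatives of $x\mapsto w(e+x)$ at $0$ are $E[Z_T]+m/2$ and $E[Z_T]+m$. If the uncorrected recovery $L^e_0=1$ were used, the choice $\delta=-2$ would give the dual value $w(e)-m/2$, and even weak duality would fail.
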